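\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\pa{\partial}
\def\e{\varepsilon}
\def\ph{\varphi}
\def\dist{\mathrm{dist}}
\def\D{\mathfrak{D}}
\def\cS{\mathcal{S}}

\title{Hamilton-Jacobi equations in arbitrary Banach spaces: a primal approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that first order Hamilton-Jacobi equations with nonconvex Hamiltonians are well posed in every Banach space, when solutions are defined through the multidirectional derivative. Besides the usual continuity, the Hamiltonian must have small oscillation on suitable weak$^*$ slices. This holds for every Lipschitz function of finitely many support functions, and it is automatic in Asplund spaces. We show that the condition is sharp. We also show that outside Asplund spaces no definition based on a feasible subdifferential can replace the primal one.
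\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper develops an existence and uniqueness theory for Hamilton-Jacobi equations which asks nothing of the underlying Banach space.

In $\R^n$ there are two equivalent notions of generalized solution. Viscosity solutions are defined through subgradients, and Subbotin's minimax solutions \cite{Su} through directional derivatives. Passing between the two descriptions was one of the original uses of the Clarke-Ledyaev inequality \cite{CL}. For a recent equivalence theorem, for equations on paths in a Hilbert space, see \cite{BGK}.

In infinite dimensions the general theory depends on smoothness of the space. The results of Crandall and Lions \cite{CrL} and of Deville, Godefroy and Zizler \cite{DGZ} use a Fr\'echet smooth substitute for the norm or a Fr\'echet smooth bump. They are thus confined to Asplund spaces, which excludes $L^1$, $L^\infty$, $C[0,1]$ and spaces of measures. Borwein and Zhu \cite{BZ} proved uniqueness under weaker kinds of smoothness. Other theories treat Bellman equations with additional structure \cite{So}, or Hamiltonians which depend on the gradient only through its norm \cite{AF,GS}.

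Hamamdjiev, Ivanov and Zlateva \cite{HIZ} showed that the Clarke-Ledyaev inequality has a primal form, stated with a multidirectional derivative and valid in every Banach space. We show that the same derivative carries the theory of Hamilton-Jacobi equations to every Banach space.

Let $X$ be a real Banach space with closed unit ball $B_X$, and let $B(x;\e):=x+\e B_X$ and $A_\e:=A+\e B_X$. Products carry the maximum norm. For a non-empty bounded set $K\subset X^*$ put $\sigma_K(x):=\sup_{p\in K}p(x)$. A \emph{slice} of $K$ is a non-empty set $\{p\in K: p(v)>\alpha\}$, where $v\in X$ and $\alpha\in\R$. The multidirectional derivative of \cite{HIZ} is
$$
f^-(x;A):=\liminf_{t\downarrow0}\frac{\inf f(x+tA)-f(x)}{t}.
$$

On an open set $\Omega\subset X$ we consider the equation
\begin{equation}
\label{eq:HJ}
\lambda u+H(x,Du)=0,
\end{equation}
where $\lambda\ge0$, and we write $F(x,r,p):=\lambda r+H(x,p)$. We always assume that $H:X\times X^*\to\R$ satisfies
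\begin{equation}
\label{eq:H}
|H(x,p)-H(y,q)|\le\omega\big(\|x-y\|(1+\|p\|)\big)+L\|p-q\|,
\end{equation}
where $L>0$ and $\omega$ is nondecreasing with $\omega(0)=\omega(0+)=0$, and that $H(\cdot,0)$ is bounded. The next definition follows Subbotin's, with all characteristic sets admitted.

\begin{df}
\label{def:primal}
A non-empty, closed, convex and bounded set $A\subset X\times\R$ is \emph{characteristic} at $(x,r)$ if
$$
\inf_{(v,c)\in A}\big(p(v)+c\big)\le-F(x,r,p),\quad\forall p\in X^*.
$$
A lower semicontinuous $w:\Omega\to\R$ is a \emph{primal supersolution} of \eqref{eq:HJ} if the function $\widetilde w(x,s):=w(x)+s$ satisfies
$$
\widetilde w^-\big((x,0);A_\delta\big)\le0
$$
for all $x\in\Omega$, all $A$ characteristic at $(x,w(x))$ and all $\delta>0$. A function $u$ is a \emph{primal subsolution} if $-u$ is a primal supersolution for the Hamiltonian $-H(x,-p)$. A \emph{primal solution} is a function which is both.
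\end{df}

We treat the Cauchy problem
\begin{equation}
\label{eq:CP}
u_t+H(x,D_xu)=0\ \text{ in }(0,T)\times X,\qquad u(0,\cdot)=u_0,
\end{equation}
where $0<T<\infty$, as a case of \eqref{eq:HJ} in $\R\times X$, with $\lambda=0$ and Hamiltonian $a+H(x,p)$, $(a,p)\in\R\times X^*$. Solutions of \eqref{eq:CP}, in any sense, are required to be uniformly continuous on $[0,T]\times X$.

In place of a condition on the space we use a condition on the Hamiltonian. It is the weak$^*$ form of the dentability of maps studied in \cite{GR}.

\begin{df}
A Lipschitz function $G:X^*\to\R$ is \emph{dentable} if every non-empty bounded subset of $X^*$ has slices on which the oscillation of $G$ is arbitrarily small.
\end{df}

By Proposition~\ref{prop:class}, the dual norm and all Bellman Hamiltonians with bounded data are dentable. So is every Lipschitz function of finitely many dentable functions. For example, if $X=L^1[0,1]$, then
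$$
G(p)=\chi\Big(\|p^+\|_\infty,\ \|p^-\|_\infty,\ \int_0^1k(p(s))\,ds\Big)
$$
is dentable for arbitrary Lipschitz $\chi$ and $k$. If $X$ is Asplund, every Lipschitz function on $X^*$ is dentable. Our main result is the following.

\begin{thm}
\label{thm:main}
Let $X$ be any Banach space and let $H(x,\cdot)$ be dentable for each $x\in X$.

\emph{(i)} The equation $u+H(x,Du)=0$ has exactly one bounded primal solution on $X$. This solution is uniformly continuous.

\emph{(ii)} For every uniformly continuous $u_0:X\to\R$, problem \eqref{eq:CP} has exactly one primal solution. The map $u_0\mapsto u$ preserves order and does not increase uniform distances.
\end{thm}

Dentability is exactly the condition for uniqueness, once a Hamiltonian may be combined with a copy of itself.

\begin{thm}
\label{thm:sharp}
A Lipschitz function $G:X^*\to\R$ is dentable if and only if the Cauchy problem on $X\times X$ for
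$$
u_t+\chi\big(G(D_xu),G(D_yu)\big)=0
$$
has a unique primal solution for all Lipschitz $\chi:\R^2\to\R$ and all Lipschitz initial data.
\end{thm}

We do not claim that uniqueness fails for each single non-dentable Hamiltonian.

One may ask whether a suitable subdifferential could do the work of Definition~\ref{def:primal}. Let $\D$ assign sets $\D w(x)\subset X^*$ to lower semicontinuous functions $w$ on open subsets of $X$. Of the axioms in \cite{HI,HIZ} we keep only the fuzzy rule. We call $\D$ \emph{feasible} if, whenever $\ph$ is convex and Lipschitz, $w+\ph$ has a local minimum at $x$, and $\e>0$, there are $y,z\in B(x;\e)$, $p\in\D w(y)$ and a subgradient $q$ of $\ph$ at $z$ such that
$$
|w(y)-w(x)|<\e\quad\text{and}\quad\|p+q\|<\e.
$$
A continuous $u$ is a \emph{$\D$-solution} if $F(x,u(x),p)\ge0$ for all $p\in\D u(x)$ and $F(x,u(x),-p)\le0$ for all $p\in\D(-u)(x)$. The Fr\'echet subdifferential gives the usual viscosity solutions. By Fabian's theorem \cite{Fa} it is feasible on Asplund spaces.

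\begin{thm}
\label{thm:asplund}
For a Banach space $X$ the following are equivalent.

\emph{(a)} $X$ is Asplund.

\emph{(b)} Problem \eqref{eq:CP} has a unique primal solution for all Lipschitz $H=H(p)$ and all Lipschitz $u_0$.

\emph{(c)} There is a feasible $\D$ on $\R\times X$ such that \eqref{eq:CP} has a $\D$-solution for all Lipschitz $u_0$ and all Hamiltonians $H(p)=\min\{1,k\|p-p_0\|\}$, where $k>0$ and $p_0\in X^*$.
\end{thm}

The Hamiltonians in (c) are dentable. So in a non-Asplund space every feasible subdifferential fails to solve some of the problems covered by Theorem~\ref{thm:main}.

The paper proceeds as follows. Section~\ref{sec:dual} describes primal solutions by nonsmooth convex test functions. Section~\ref{sec:slice} contains the main tool, Lemma~\ref{lem:key}, which takes the place of a smooth variational principle. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, and the other two theorems in Section~\ref{sec:sharp}. The Appendix identifies the value of a differential game with the primal solution.

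\section{Duality}
\label{sec:dual}

For a convex $R$-Lipschitz function $\ph:X\to\R$ and $\delta\ge0$ let
$$
\pa_\delta\ph(x):=\{q\in X^*:\ \ph\ge\ph(x)+q(\cdot-x)-\delta\},\qquad\pa\ph:=\pa_0\ph.
$$
This is a non-empty, convex, weak$^*$ compact subset of $RB_{X^*}$. We use three standard facts, in which $\psi$ is also convex and Lipschitz:
\begin{align}
\pa_\delta\ph(y)&\subset\pa_{\delta+2R\|x-y\|}\ph(x),\label{eq:C1}\\
\pa_\delta(\ph+\psi)(x)&\subset\pa_\delta\ph(x)+\pa_\delta\psi(x),\label{eq:C2}\\
\pa_\delta\ph(x)&\subset\pa\ph\big(B(x;\sqrt\delta)\big)+\sqrt\delta B_{X^*}.\label{eq:C3}
\end{align}
The last one is the Br{\o}ndsted-Rockafellar theorem. For it and for Ekeland's principle see \cite{Ph}.

\begin{prop}
\label{prop:test}
A lower semicontinuous $w:\Omega\to\R$ is a primal supersolution if and only if, whenever $\ph$ is convex and Lipschitz and $w+\ph$ has a local minimum at $x\in\Omega$,
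\begin{equation}
\label{eq:test}
\sup_{q\in\pa_\delta\ph(x)}F(x,w(x),-q)\ge0,\quad\forall\delta>0.
\end{equation}
\end{prop}

For subsolutions the condition reads $\inf_{q\in\pa_\delta\ph(x)}F(x,u(x),q)\le0$ at local maxima of $u-\ph$.

The test condition tolerates small perturbations. Suppose that $w$ satisfies it, $j$ is convex and $\theta$-Lipschitz with $\theta>0$, and $w+\ph+j$ has a local minimum at $x$. Then \eqref{eq:C2} and \eqref{eq:H} give
\begin{equation}
\label{eq:test2}
\forall\delta>0\ \ \exists q\in\pa_\delta\ph(x):\quad F(x,w(x),-q)\ge-2L\theta.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Suppose that \eqref{eq:test} fails for an $R$-Lipschitz $\ph$, so that $F(x,w(x),-q)\le-\gamma<0$ on $K:=\pa_\delta\ph(x)$. By \eqref{eq:H} and weak$^*$ separation, for every $p\in X^*$,
$$
-F(x,w(x),p)\ge\gamma-L\,\dist(-p,K)=\inf_{\|v\|\le L}\big(p(v)+\sigma_K(v)+\gamma\big).
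$$
Hence $A:=\{(v,c):\|v\|\le L,\ \sigma_K(v)+\gamma\le c\le RL+\gamma\}$ is characteristic at $(x,w(x))$. For small $\eta>0$ we have $c\ge\sigma_K(v)+\gamma/2$ on $A_\eta$. For small $t>0$ and all $(v,c)\in A_\eta$, \eqref{eq:C1} gives $\pa\ph(x+tv)\subset K$, and so
$$
w(x+tv)-w(x)\ge\ph(x)-\ph(x+tv)\ge-t\sigma_K(v).
$$
Thus $\widetilde w^-((x,0);A_\eta)\ge\gamma/2$, and $w$ is not a primal supersolution.

For the converse we penalize the distance to a cone, as in \cite[Section~3]{HIZ}. Let $w$ satisfy the test condition. Suppose that $A$ is characteristic at $(x,r)$, $r=w(x)$, and that $\widetilde w^-((x,0);A_\delta)>0$. We may take $x=0$. There is $\tau>0$ such that
\begin{equation}
\label{eq:cone}
w(tv)+tc\ge r,\quad\forall t\in[0,2\tau],\ \forall(v,c)\in A_\delta.
\end{equation}
Fix a closed ball $B\subset\Omega$ around $0$ on which $w$ is bounded below. For $N\in\mathbb N$ put
$$
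\ph_N(y):=\inf\{t(c-\delta/2)+N\|y-tv\|:\ t\in[0,2\tau],\ (v,c)\in A\}.
$$
This function is convex and $N$-Lipschitz, and $\ph_N(0)\le0$. Ekeland's principle gives $y_N\in B$ with $(w+\ph_N)(y_N)\le r$ which minimizes $w+\ph_N+\|\cdot-y_N\|/N$ on $B$.

Let $(t,v,c)$ be any triple which realizes $\ph_N(y_N)$ to within $N^{-2}$, and let $e:=\|y_N-tv\|$. Then
\begin{equation}
\label{eq:pen}
w(y_N)-r+t(c-\delta/2)+Ne\le N^{-2}.
\end{equation}
If $e<\delta t$, then $(y_N/t,c-\delta)\in A_\delta$, so \eqref{eq:cone} and \eqref{eq:pen} give $\delta t/2\le N^{-2}$. In all cases, therefore,
$$
\delta t\le e+2N^{-2}.
$$
By \eqref{eq:pen}, $Ne$ is bounded. Hence $e$, $t$ and $y_N$ tend to $0$ as $N\to\infty$, uniformly over such triples. Now \eqref{eq:pen} and lower semicontinuity give $w(y_N)\to r$ and $Ne\to0$. It follows that $Nt\to0$ and $N\|y_N\|\to0$.

For large $N$ the point $y_N$ is interior to $B$ and all these triples have $t\le\tau$. Since $tA+\tau A=(t+\tau)A$,
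$$
\ph_N(y_N+\tau v')\le\ph_N(y_N)+\tau(c'-\delta/2),\quad\forall(v',c')\in A.
$$
So each $q\in\pa_{\tau\delta/4}\ph_N(y_N)$ satisfies $-q(v')+c'\ge\delta/4$ on $A$, whence $F(0,r,-q)\le-\delta/4$. By \eqref{eq:test2}, one such $q$ satisfies $F(y_N,w(y_N),-q)\ge-2L/N$. As $\|q\|\le N$, this contradicts \eqref{eq:H} for large $N$.
\end{proof}

\begin{cor}
\label{cor:visc}
If $\D$ is feasible, every $\D$-solution is a primal solution. Every primal solution is a Fr\'echet viscosity solution. In particular, in Asplund spaces primal and viscosity solutions coincide.
\end{cor}

\begin{proof}
Feasibility, \eqref{eq:C1} and \eqref{eq:H} give \eqref{eq:test} on letting $\e\to0$. If $p$ is a Fr\'echet subgradient of a primal supersolution at $x$, apply \eqref{eq:test2} with $\ph=-p$ and $j=\theta\|\cdot-x\|$, and let $\theta\to0$. Subsolutions are treated symmetrically.
\end{proof}

From now on, sub- and supersolutions are understood in the primal sense.

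\section{Slicing}
\label{sec:slice}

In a comparison proof one tests a subsolution and a supersolution by the same convex function. Proposition~\ref{prop:test} then yields two of its approximate subgradients, which may be far apart. We will modify the test function so that the Hamiltonian takes almost the same value at both.

Call a family $\cS$ of subsets of $X^*$ a \emph{slicing family} if it is closed under taking subsets, and every non-empty bounded set has a slice $S$ such that $S_\rho\in\cS$ for some $\rho>0$. If $G$ is dentable and $\e>0$, the sets on which $G$ oscillates by at most $\e$ form a slicing family, denoted by $\cS(G,\e)$.

The first lemma is Kenderov's argument for monotone operators, cf.\ \cite[Section~2]{Ph}.

\begin{lem}
\label{lem:dense}
Let $\cS$ be a slicing family and let $\ph$ be convex and Lipschitz. The points $z$ such that $\pa_\eta\ph(z)\in\cS$ for some $\eta>0$ form a dense open set.
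\end{lem}

\begin{proof}
The set is open by \eqref{eq:C1}. Let $V\neq\varnothing$ be open. Take a slice $S=\{p\in\pa\ph(V):p(v)>\alpha\}$ with $\|v\|\le1$ and $S_\rho\in\cS$. Choose $y\in V$, $p_0\in S\cap\pa\ph(y)$ and $t>0$ with $z:=y+tv\in V$.

If $p\in\pa_\eta\ph(z)$, adding the inequalities which define $p$ and $p_0$ gives $p(v)\ge p_0(v)-\eta/t$. Let $\eta$ be so small that $B(z;\sqrt\eta)\subset V$, $\sqrt\eta\le\rho$ and $p_0(v)-\eta/t-\sqrt\eta>\alpha$. Then \eqref{eq:C3} gives $\pa_\eta\ph(z)\subset S_\rho$.
\end{proof}

\begin{prop}
\label{prop:class}
The following functions on $X^*$ are dentable:

\emph{(i)} $p\mapsto\sup_{(v,c)\in A}(p(v)+c)$, for non-empty bounded $A\subset X\times\R$;

\emph{(ii)} $\chi(G_1,\dots,G_n)$, for dentable $G_i$ and Lipschitz $\chi:\R^n\to\R$;

\emph{(iii)} $G\circ U^*$, for a bounded linear $U:Y\to X$ and a dentable $G$ on $Y^*$;

\emph{(iv)} every Lipschitz function, if $X$ is Asplund.
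\end{prop}

\begin{proof}
Let $K\subset X^*$ be non-empty and bounded, and let $\e>0$.

(i) Let $\mu$ be the supremum of the function on $K$. For some $(v,c)\in A$ the set $\{p\in K:p(v)+c>\mu-\e\}$ is non-empty. On this slice the function takes values in $(\mu-\e,\mu]$.

(ii) Apply Lemma~\ref{lem:dense} to $\sigma_K$ and to each $\cS(G_i,\e)$. The resulting dense open sets have a common point $z$. For small $\eta$ every $G_i$ oscillates by at most $\e$ on $\pa_\eta\sigma_K(z)$, which contains the slice $\{p\in K:p(z)>\sigma_K(z)-\eta\}$.

(iii) The preimage in $K$ of a slice of $U^*K$ is a slice.

(iv) By the Namioka-Phelps theorem \cite[Section~2]{Ph}, $X$ is Asplund if and only if every non-empty bounded subset of $X^*$ has slices of arbitrarily small diameter.
\end{proof}

The next lemma rests on a minimal convex majorant. Such majorants have been studied in connection with exhausters, see \cite{Go}. We use the fact that lowering a minimal majorant at a chosen point destroys the majorization, and does so only where the slopes are approximate subgradients at that point.

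\begin{lem}
\label{lem:key}
Let $f:X\to\R\cup\{+\infty\}$ be any function and let $g$ be convex and Lipschitz. Suppose that $f+g\ge0$, with equality at $z_0$. Let $\cS$ be a slicing family and let $\e>0$.

Then there are a convex Lipschitz function $h$ with $g-\e\le h\le g$, a set $S\in\cS$ with $S\subset\pa_\e g(z_0)$, and $c>0$ such that $\inf(f+h)<-c$ and
\begin{equation}
\label{eq:key}
(f+h)(z)<-c\ \Longrightarrow\ \pa_ch(z)\subset S.
\end{equation}
\end{lem}

\begin{proof}
Let $g$ be $R$-Lipschitz. Every real-valued convex function below $g$ is then $R$-Lipschitz too. Let $\mathcal M$ be the set of convex functions $\ph$ such that
$$
g-\e/2\le\ph\le g\quad\text{and}\quad f+\ph\ge0.
$$
It contains $g$ and the pointwise infimum of each of its non-empty chains. By Zorn's lemma it has a minimal element $\ph$. Clearly $\ph(z_0)=g(z_0)$, so $\pa_\e\ph(z_0)\subset\pa_\e g(z_0)$.

By Lemma~\ref{lem:dense} there are $z_1$ near $z_0$ and $\eta\in(0,\e/4)$ such that
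$$
\ph(z_1)>g(z_1)-\e/4,\qquad2R\|z_1-z_0\|<\e/2,\qquad S:=\pa_{2\eta}\ph(z_1)\in\cS.
$$
By \eqref{eq:C1}, $S\subset\pa_\e g(z_0)$.

Call a continuous affine function $\ell$ \emph{admissible} if $\ell\le\ph$ and $\ell(z_1)\le\ph(z_1)-\eta$. Let $h$ be the supremum of all admissible functions. Every continuous affine minorant of $g-\e/2$ is admissible, so $g-\e/2\le h\le\ph$. Since $h(z_1)<\ph(z_1)$, minimality gives $h\notin\mathcal M$. Hence $\inf(f+h)<-c$ for some $c>0$.

Let $(f+h)(z)<-c$ and $p\in\pa_ch(z)$. Then $h(z)<\ph(z)-c$, and
$$
\ell:=h(z)-c+p(\cdot-z)\le h\le\ph.
$$
Take a continuous affine $\ell'\le\ph$ with $\ell'(z)=\ph(z)$. The mean of $\ell$ and $\ell'$ lies below $\ph$ and exceeds $h$ at $z$. So it is not admissible, that is,
$$
\ell(z_1)+\ell'(z_1)>2\ph(z_1)-2\eta.
$$
Thus $\ell(z_1)>\ph(z_1)-2\eta$. Together with $\ell\le\ph$ this gives $p\in S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
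\label{sec:main}

We begin with the comparison principle. Apart from the use of Lemma~\ref{lem:key}, the proof is the doubling of variables of \cite{CrL}.

\begin{prop}
\label{prop:comp}
Let each $H(x,\cdot)$ be dentable, and let $\gamma\ge0$ with $\lambda+\gamma>0$. On $\Omega$, let $u$ be a subsolution of $\lambda u+H(x,Du)+\gamma=0$ and let $w$ be a supersolution of \eqref{eq:HJ}. Put
$$
\Psi_N(x,y):=u(x)-w(y)-N\|x-y\|,\qquad m_N:=\sup_{\Omega\times\Omega}\Psi_N.
$$
Assume that $m_N<\infty$ for some $N$, and that for each $\e>0$ there is $d>0$ with
\begin{equation}
\label{eq:bdry}
u(x)-w(y)\le\e\quad\text{if }\|x-y\|\le d\text{ and }\dist(x,X\setminus\Omega)\le d.
\end{equation}
Then $\lim_{N\to\infty}m_N\le0$. In particular, $u\le w$.
\end{prop}

\begin{proof}
Suppose that $m_N\downarrow m>0$. On $E_N:=\{\Psi_N\ge m_N-1/N\}$ we have
$$
N\|x-y\|\le\alpha_N:=2(m_{N/2}-m_N+1/N),\qquad\alpha_N\to0.
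$$
For large $N$ we also have $u(x)-w(y)>m/2$ on $E_N$. By \eqref{eq:bdry}, $E_N$ then lies at a positive distance from the complement of $\Omega\times\Omega$, so it is closed in $X\times X$.

Fix such an $N\ge1$ and $\theta>0$. Ekeland's principle gives $(\bar x,\bar y)\in E_N$ such that, with $\rho(x,y):=\|x-\bar x\|+\|y-\bar y\|$,
$$
\Psi_N\le\Psi_N(\bar x,\bar y)+\theta\rho
$$
on $E_N$, and hence on $\Omega\times\Omega$. Let $Q\subset\Omega\times\Omega$ be a closed ball around $(\bar x,\bar y)$. Put $g:=N\|\cdot\|$ and
$$
\Phi(x,y):=w(y)-u(x)+2\theta\rho(x,y)+\Psi_N(\bar x,\bar y).
$$
Then $\Phi(x,y)+g(x-y)\ge\theta\rho(x,y)$, and both sides vanish at $(\bar x,\bar y)$. For $\e>0$ apply Lemma~\ref{lem:key} to
$$
f(z):=\inf\{\Phi(x,y):(x,y)\in Q,\ x-y=z\},
$$
with $z_0=\bar x-\bar y$ and $\cS=\cS(H(\bar x,\cdot),\e)$. We obtain $h$, $c$ and $S\subset NB_{X^*}$.

On $Q$ the function $\Phi(x,y)+h(x-y)$ is lower semicontinuous and bounded below. By Ekeland's principle there is a point $(x_\e,y_\e)\in Q$ at which it is less than $-c$, and which minimizes
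$$
\Phi(x,y)+h(x-y)+\theta\|x-x_\e\|+\theta\|y-y_\e\|
$$
on $Q$. By \eqref{eq:key}, $\pa_ch(x_\e-y_\e)\subset S$. Moreover,
$$
\theta\rho(x_\e,y_\e)\le\Phi(x_\e,y_\e)+g(x_\e-y_\e)<\e.
$$
So $(x_\e,y_\e)\to(\bar x,\bar y)$ and $u(x_\e)-w(y_\e)\to u(\bar x)-w(\bar y)$ as $\e\to0$.

For small $\e$ the point $(x_\e,y_\e)$ is interior to $Q$. Fixing one variable at a time, we test $u$ by $h(\cdot-y_\e)$ and $w$ by $h(x_\e-\cdot)$, in each case with a convex $3\theta$-Lipschitz perturbation. By \eqref{eq:test2} there are $p,q\in S$ such that
$$
\lambda u(x_\e)+H(x_\e,p)+\gamma\le6L\theta,\qquad\lambda w(y_\e)+H(y_\e,q)\ge-6L\theta.
$$
Since $|H(\bar x,p)-H(\bar x,q)|\le\e$,
\begin{multline*}
\lambda\big(u(x_\e)-w(y_\e)\big)+\gamma\le12L\theta+\e\\
+\omega\big((1+N)\|x_\e-\bar x\|\big)+\omega\big((1+N)\|y_\e-\bar x\|\big).
\end{multline*}
Letting $\e\to0$ we get $\lambda m/2+\gamma\le12L\theta+\omega(3\alpha_N)$. This is false for small $\theta$ and large $N$.
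\end{proof}

Existence follows by Perron's method in the form given by Ishii \cite{Is}. This part needs no dentability.

\begin{lem}
\label{lem:basic}
\emph{(i)} A convex Lipschitz function $w$ on $X$ is a supersolution on $\Omega$ if $F(x,w(x),p)\ge0$ for all $x\in\Omega$ and $p\in\pa w(x)$.

\emph{(ii)} Let a non-empty family of supersolutions be locally uniformly bounded below. Then the lower semicontinuous envelope $w$ of its infimum is a supersolution.

The symmetric statements hold for subsolutions.
\end{lem}

\begin{proof}
Let $\ph$ be convex and Lipschitz, and let $x$ minimize $w+\ph$ on a closed ball $B\subset\Omega$ around $x$. In case (i) we have $0\in\pa w(x)+\pa\ph(x)$, which gives \eqref{eq:test}.

In case (ii) choose members $w_n$ of the family and $x_n\to x$ with $w_n(x_n)\to w(x)$. On $B$ we have $w_n+\ph\ge(w+\ph)(x)$. So Ekeland's principle gives positive $\theta_n\to0$ and $y_n\to x$ such that $w_n(y_n)\to w(x)$ and $y_n$ minimizes $w_n+\ph+\theta_n\|\cdot-y_n\|$ on $B$. Let $\delta>0$. For large $n$, \eqref{eq:test2} and \eqref{eq:C1} give
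$$
q_n\in\pa_{\delta/2}\ph(y_n)\subset\pa_\delta\ph(x)\quad\text{with}\quad F(y_n,w_n(y_n),-q_n)\ge-2L\theta_n.
$$
Now \eqref{eq:test} follows from \eqref{eq:H}.
\end{proof}

\begin{lem}
\label{lem:perron}
Let $\underline u\le\overline u$ be a continuous subsolution and a continuous supersolution on $\Omega$. Then there is a subsolution $W$ with $\underline u\le W\le\overline u$ whose lower semicontinuous envelope $w$ is a supersolution.
\end{lem}

\begin{proof}
Let $W$ be the supremum of all subsolutions between $\underline u$ and $\overline u$. By Lemma~\ref{lem:basic} its upper semicontinuous envelope is one of them, so it equals $W$.

Suppose that $w+\ph$ has a local minimum at $x_0$, where \eqref{eq:test} fails. Then $w(x_0)<\overline u(x_0)$, for otherwise $\overline u$ would fail the same test. Consider the concave function
$$
\psi:=w(x_0)+\ph(x_0)-\ph-\rho\|\cdot-x_0\|+\rho^2/2.
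$$
Let $\rho>0$ be small. Then $\psi\le\overline u$ on $B(x_0;\rho)$, and $\psi(x)\le w(x)\le W(x)$ when $\rho/2\le\|x-x_0\|\le\rho$. By \eqref{eq:C1}, \eqref{eq:C2} and \eqref{eq:H}, we have $F(x,\psi(x),p)\le0$ for all $x\in B(x_0;\rho)$ and all supergradients $p$ of $\psi$ at $x$.

By Lemma~\ref{lem:basic}, the function equal to $\max\{W,\psi\}$ on $B(x_0;\rho)$ and to $W$ elsewhere is a subsolution between $\underline u$ and $\overline u$. As $\psi(x_0)>w(x_0)$, it exceeds $W$ at some point, a contradiction.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:main}}}]
(i) The constants $\mp\sup|H(\cdot,0)|$ are a subsolution and a supersolution. Take $W$ and $w$ from Lemma~\ref{lem:perron}. Proposition~\ref{prop:comp}, with $\Omega=X$, $\lambda=1$ and $\gamma=0$, gives $W\le w$. So $W=w$ is a solution. The same proposition gives uniqueness, and its conclusion $\lim m_N\le0$ says that $W$ is uniformly continuous.

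(ii) The Hamiltonian $a+H(x,p)$ satisfies \eqref{eq:H} on $\R\times X$ with the constant $\max\{1,L\}$. It is dentable in $(a,p)$ by Proposition~\ref{prop:class}.

Let $u$ be a subsolution and $w$ a supersolution on $(0,T)\times X$ such that
$$
u(t,x)\le u_0(x)+\mu(t),\qquad w(t,x)\ge u_0(x)-\mu(t),
$$
where $\mu$ is bounded and $\mu(0+)=0$. For $T'\in(0,T)$ and $\gamma,M>0$ put $\beta(t):=\gamma t+M(t-T')^+$. This function is convex with slopes at least $\gamma$. By \eqref{eq:C2} and Proposition~\ref{prop:test}, $u-\beta$ is a subsolution of $u_t+H+\gamma=0$.

As $u_0$ is uniformly continuous, $u_0(x)-u_0(y)\le1+N\|x-y\|$ for some $N$. For large $M$ the pair $u-\beta$, $w$ also satisfies \eqref{eq:bdry}, at both ends of the time interval. Proposition~\ref{prop:comp} now gives
\begin{equation}
\label{eq:uc}
u(t,x)-w(s,y)\le\gamma T+m_N+N\|(t,x)-(s,y)\|,\quad t,s\le T',
\end{equation}
where $\lim m_N\le0$. Since $\gamma$ and $T'$ are arbitrary, $u\le w$. Adding a constant preserves solutions, so uniqueness and the assertions on the map $u_0\mapsto u$ follow.

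To prove existence, let first $u_0$ be $R$-Lipschitz, and let $C:=\sup|H(\cdot,0)|+LR$. By Lemma~\ref{lem:basic},
$$
u_0(x)+Ct=\inf_{y\in X}\big(u_0(y)+R\|x-y\|+Ct\big)
$$
is a supersolution, and likewise $u_0(x)-Ct$ is a subsolution. Lemma~\ref{lem:perron} and the comparison just proved, both used on $(0,2T)\times X$, give a solution between them. By \eqref{eq:uc} it is uniformly continuous for $t\le T$, and it extends to $t=0$ with value $u_0$.

A uniformly continuous $u_0$ is a uniform limit of Lipschitz functions. The corresponding solutions $u_n$ converge uniformly to some $u$. This $u$ is the infimum of the solutions $u_n+\|u_n-u\|_\infty$ and the supremum of the solutions $u_n-\|u_n-u\|_\infty$. By Lemma~\ref{lem:basic} it is a solution.
\end{proof}

\section{Proofs of Theorems~\ref{thm:sharp} and \ref{thm:asplund}}
\label{sec:sharp}

Both failures of uniqueness come from one construction.

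\begin{lem}
\label{lem:nonunique}
Let $E$ be a Banach space, let $K_1,K_2\subset E^*$ be non-empty, convex and weak$^*$ compact, and let $G_1,G_2$ be Lipschitz functions on $E^*$. Assume that
\begin{equation}
\label{eq:indep}
G_1(p+q)=G_1(p),\quad G_2(p+q)=G_2(q),\quad\forall p\in K_1,\ \forall q\in K_2,
\end{equation}
and that, for some $\e>0$, each $G_i$ oscillates by more than $\e$ on every slice of $K_i$.

Then there is a Lipschitz $\chi:\R^2\to\R$ such that, for $H:=\chi(G_1,G_2)$, all the functions
$$
u(t,x):=\sigma_{K_1}(x)-\sigma_{K_2}(-x)-ct,\qquad c\in[-1,1],
$$
are primal solutions of $u_t+H(D_xu)=0$.
\end{lem}

\begin{proof}
Let $M:=6\pi/\e$. Choose an integer $k>M\,\mathrm{Lip}(G_2)\,\mathrm{diam}(K_1+K_2)$, let $N:=2\pi k/\e$, and put
$$
\chi(s_1,s_2):=\cos\big(Ms_2+2\pi\cos(Ns_1)\big).
$$

\smallskip\noindent
\textsc{Claim.} If $G_1$ or $G_2$ oscillates by more than $\e$ on a segment $I\subset K_1+K_2$, then $H(I)=[-1,1]$.

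\smallskip
It suffices to show that $MG_2+2\pi\cos(NG_1)$ oscillates by at least $2\pi$ on $I$. In the case of $G_2$ its oscillation is at least $6\pi-4\pi$. In the case of $G_1$, divide $I$ into $k$ equal parts. On one of them $NG_1$ oscillates by more than $2\pi$, while $MG_2$ oscillates by at most $1$. There the oscillation is at least $4\pi-1$. This proves the claim.

\smallskip
Write $u=\ph_1-\ph_2$, where $\ph_1(t,x):=\sigma_{K_1}(x)-ct$ and $\ph_2(t,x):=\sigma_{K_2}(-x)$. Let $\ph$ be convex and Lipschitz, and let $z_0=(t_0,x_0)$ maximize $u-\ph$ on $B(z_0;\rho)$. For $\eta>0$ consider the convex set
$$
C_\eta:=\pa_\eta\ph(z_0)+(\eta/\rho)B_{(\R\times E)^*}.
$$
Let $p$ belong to the slice $\{p\in K_1:p(x_0)>\sigma_{K_1}(x_0)-\eta\}$. Then $P:=(-c,p)\in\pa_\eta\ph_1(z_0)$, and so
$$
\ph+\ph_2\ge(\ph+\ph_2)(z_0)+P(\cdot-z_0)-\eta\quad\text{on }B(z_0;\rho).
$$
By convexity this holds everywhere once $(\eta/\rho)\|\cdot-z_0\|$ is added to the left side. As $\pa_\eta\ph_2(z_0)\subset\{0\}\times(-K_2)$, \eqref{eq:C2} gives $q\in K_2$ with $(-c,p+q)\in C_\eta$.

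Apply this to two points of the slice at which the values of $G_1$ differ by more than $\e$. By \eqref{eq:indep}, $C_\eta\supset\{-c\}\times I$ for a segment $I$ as in the claim. So $C_\eta$ contains a point $(a,\xi)$ with $a+H(\xi)=0$. Letting $\eta\to0$ we get
$$
\inf\{a+H(\xi):(a,\xi)\in\pa_\delta\ph(z_0)\}\le0,\quad\forall\delta>0.
$$
Thus $u$ is a subsolution.

If instead $z_0$ minimizes $u+\ph$ on $B(z_0;\rho)$, exchange $\ph_1$ and $\ph_2$. For each $q\in K_2$ with $q(-x_0)>\sigma_{K_2}(-x_0)-\eta$ we get $p\in K_1$ with $(-c,p+q)\in-C_\eta$. The claim, now used for $G_2$, gives \eqref{eq:test}.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:sharp}}}]
If $G$ is dentable, so is $(p,q)\mapsto\chi(G(p),G(q))$ by Proposition~\ref{prop:class}, and Theorem~\ref{thm:main} applies.

Otherwise there are $\e>0$ and a non-empty bounded set on all of whose slices $G$ oscillates by more than $\e$. Its weak$^*$ closed convex hull $K$ has the same property. Apply Lemma~\ref{lem:nonunique} with $E=X\times X$, $K_1=K\times\{0\}$, $K_2=\{0\}\times K$, $G_1(p,q)=G(p)$ and $G_2(p,q)=G(q)$.
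\end{proof}

To work inside $X$ itself we need Stegall's theorem \cite{St}, which gives the following. If $Y$ is a separable Banach space and $Y^*$ is not separable, then there are a set $\Delta\subset B_{Y^*}$, weak$^*$ homeomorphic to $\{0,1\}^{\mathbb N}$, and vectors $y_s\in2B_Y$, indexed by the finite $0$-$1$ words, such that
\begin{equation}
\label{eq:stegall}
\sum_s\ \sup_{\xi\in\Delta}|\xi(y_s)-\mathbf 1_{\Delta_s}(\xi)|<1.
\end{equation}
Here $\Delta_s$ consists of the points of $\Delta$ which begin with $s$.

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:asplund}}}]
If $X$ is Asplund, (b) follows from Proposition~\ref{prop:class}(iv) and Theorem~\ref{thm:main}. Then (c) holds for the Fr\'echet subdifferential, by Corollary~\ref{cor:visc}. Suppose now that $X$ is not Asplund.

\emph{Failure of} (b). The space $X$ has a separable closed subspace $Y$ with nonseparable dual. Take $\Delta$ and $y_s$ as above. For $i=1,2$ define a continuous seminorm on $X^*$ by
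$$
G_i(p):=\limsup_{n\to\infty}\ \max\{|p(y_s)|:\ s\text{ has length }n\text{ and begins with }i-1\}.
$$
By the Hahn-Banach theorem and Zorn's lemma there is a minimal weak$^*$ compact set $Z_i\subset B_{X^*}$ whose image under restriction to $Y$ is $\Delta_{(i-1)}$. Let $K_i$ be its weak$^*$ closed convex hull. By \eqref{eq:stegall}, $G_1$ vanishes on $K_2$ and $G_2$ vanishes on $K_1$. This gives \eqref{eq:indep}.

A slice of $K_i$ contains a non-empty relatively open subset $O$ of $Z_i$. By minimality, the image of $Z_i\setminus O$ is a proper closed subset of $\Delta_{(i-1)}$. Hence $O$ contains points $p,p'$ with different restrictions to $Y$. By \eqref{eq:stegall},
$$
G_i(p)=1,\qquad G_i\big((p+p')/2\big)=1/2.
$$
So Lemma~\ref{lem:nonunique} applies with $E=X$ and $\e=1/3$.

\emph{Failure of} (c). By the Namioka-Phelps theorem there are $\e>0$ and a non-empty bounded $K\subset X^*$ all of whose slices have diameter greater than $2\e$. Put
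$$
u(t,x):=\inf_{p\in K}p(x)-t.
$$
Let $\D$ be feasible. Using the convex function $\ph=-u$ in the fuzzy rule, we find $z\in(0,T)\times X$ and $(a,p_0)\in\D u(z)$ with $a<-1/2$. Let $H(p):=\min\{1,\|p-p_0\|/\e\}$.

Every slice of $K$ contains a point where $H=1$. So $u$ is the infimum of the affine solutions $p(x)-t$, where $p\in K$ and $H(p)=1$. It is therefore a supersolution, by Lemma~\ref{lem:basic}. It is also a subsolution, since it is concave and $H\le1$.

By Corollary~\ref{cor:visc} and Theorem~\ref{thm:main}, a $\D$-solution with initial value $u(0,\cdot)$ would equal $u$. But $a+H(p_0)<0$, so $u$ is not a $\D$-solution.
\end{proof}

\section{Appendix}

We check that in every Banach space the primal solution is the value of the corresponding differential game with separated dynamics. Consider
$$
\dot y=v_1(y,a)+v_2(y,b),\quad y(0)=x,\qquad J=\int_0^\infty e^{-s}\big(l_1(y,a)+l_2(y,b)\big)\,ds.
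$$
The controls $a$ and $b$ are piecewise constant, with values in arbitrary non-empty sets. The maps $v_i$ and $l_i$ are bounded, and Lipschitz in $y$ uniformly in the controls. We write $v=v_1+v_2$ and $l=l_1+l_2$.

As in \cite{ES}, let $V^-(x):=\inf_\alpha\sup_bJ$ and $V^+(x):=\sup_\beta\inf_aJ$, where $\alpha:b\mapsto a$ and $\beta:a\mapsto b$ run over the nonanticipating strategies. Both functions are bounded, and they are uniformly continuous by Gronwall's lemma. Put
$$
H_b(x,p):=\sup_a\big(-p(v(x,a,b))-l(x,a,b)\big),\qquad H:=\inf_bH_b.
$$
These Hamiltonians satisfy \eqref{eq:H} with a common $\omega$ and $L$. Each $H(x,\cdot)$ is a difference of two functions as in Proposition~\ref{prop:class}(i), so it is dentable.

\begin{prop}
Both $V^-$ and $V^+$ equal the bounded primal solution of $u+H(x,Du)=0$.
\end{prop}

\begin{proof}
Let $V$ be $V^-$ or $V^+$. It suffices to show that $V$ is a supersolution, since we may then exchange the players and change the sign of $l$. For every constant control $b$ and every $t>0$,
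\begin{equation}
\label{eq:dpp}
V(x)\ge\inf_{a(\cdot)}\Big(\int_0^te^{-s}l(y,a,b)\,ds+e^{-t}V(y(t))\Big).
\end{equation}
For $V^-$ this follows by restricting the second player to controls equal to $b$ on $[0,t)$. For $V^+$, let that player use $b$ on $[0,t)$ and then an almost optimal strategy from $y(t)$.

Let $V+\ph$ have a local minimum at $x$, with $\ph$ convex and Lipschitz. For small $t$ take $a(\cdot)$ optimal in \eqref{eq:dpp} to within $t^2$, and take $q\in\pa\ph(y(t))$. Then $V(y(t))\ge V(x)-q(y(t)-x)$, so
$$
tV(x)+\int_0^t\big(q(v(x,a(s),b))-l(x,a(s),b)\big)\,ds\ge-O(t^2).
$$
Hence $V(x)+H_b(x,-q)\ge-O(t)$. By \eqref{eq:C1}, $V$ is a supersolution for each $H_b$.

It remains to pass to $H$. Let $g$ be convex and Lipschitz, and let $x_0$ minimize $V+g$ on a closed ball $B$ around $x_0$. For $\e>0$ let $\cS$ consist of the sets $S$ for which there is a single $b$ with
$$
H_b(x_0,-q)\le H(x_0,-q)+\e,\quad\forall q\in S.
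$$
This inequality says that $k_b(q)\le\inf_{b'}k_{b'}(q)+\e$, where $k_b(q):=q(v_2(x_0,b))-l_2(x_0,b)$. Given a non-empty bounded $K$, put $\mu:=\inf_b\inf k_b(K)$. For some $b$ the set $\{q\in K:k_b(q)<\mu+\e/2\}$ is a slice, and a small enlargement of it belongs to $\cS$. So $\cS$ is a slicing family.

For $\theta>0$ let $f:=V-(V+g)(x_0)+\theta\|\cdot-x_0\|$ on $B$ and $f:=+\infty$ elsewhere. Take $h$, $S$ and $c$ from Lemma~\ref{lem:key}, and let $b$ correspond to $S$. Ekeland's principle gives a minimizer $x_\e$ of $f+h+\theta\|\cdot-x_\e\|$ with $(f+h)(x_\e)<-c$. Then $\theta\|x_\e-x_0\|<\e$. For small $\e$, \eqref{eq:test2} for $H_b$ gives
$$
q\in S\subset\pa_\e g(x_0)\quad\text{with}\quad V(x_\e)+H_b(x_\e,-q)\ge-4L\theta.
$$
Letting $\e\to0$ and then $\theta\to0$, we obtain \eqref{eq:test} for $H$.
\end{proof}

\end{document}
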